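Claude

*Autonomous unpublished manuscript*

*Research Note*

# A Short Proof of Policy Invariance for General-Sum Stochastic Games

## Abstract

We give a short proof of the theorem of Lu, Schwartz, and Givigi that potential-based shaping is sufficient and necessary for preserving the Nash equilibria of general-sum stochastic games. Sufficiency follows from a known telescoping sum. The simplification is in necessity, which we obtain by comparing two constant policies. The argument guesses no potential, computes no action-value function and needs no distinct states. It produces a shaped game whose only equilibrium is not an equilibrium of the original game.

## 1. Introduction

A reinforcement learner that is rewarded only at the end of a long task gets little guidance about its early decisions. Reward shaping supplies such guidance through extra payments along the way. These payments may, however, change which behavior is best. One therefore wants to know which shaping rewards are safe in every environment.

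For a single agent, Ng, Harada, and Russell (1999) showed that the safe shaping rewards are the discounted differences of a potential. Devlin and Kudenko (2011) proved sufficiency for several players by a telescoping sum, following Asmuth, Littman, and Zinkov (2008). Lu, Schwartz, and Givigi (2011) stated both directions for general-sum stochastic games. For sufficiency they transform the Bellman equations. For necessity they adapt a three-state counterexample of Ng et al., which also underlies the later proof of Lidayan, Dennis, and Russell (2025) for Bayes-adaptive problems.

The work closest to our necessity argument is that of Jenner, van Hoof, and Gleave (2022). They show that a reward whose return depends only on the initial state comes from a potential, and they credit a similar lemma to Skalse et al. (2023). They also test a shaping reward against the zero reward, under which every policy is optimal. Their necessity theorem allows restricted transition graphs. It concerns one agent with a discount factor below one, and it concludes that the two sets of optimal policies differ, rather than that they are disjoint.

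In this note we keep the telescoping proof of sufficiency, for which we claim no novelty. For necessity we borrow the idea of path independence, but use only paths of the form $s,x,x,\dots$. On these paths the one-step recursion for the return already has the form of a potential-based reward. We then choose the original rewards to cancel the shaping, up to a small fine, so that the equilibrium of the shaped game can be read off. The proof relies on no cited result.

## 2. Framework of Stochastic Games

We use the model of Shapley (1953) in its general-sum form. Only the definitions of value and equilibrium are needed.

### 2.1 Stochastic Games

An $n$-player stochastic game is a tuple $M=(S,A_1,\dots,A_n,T,\gamma,R_1,\dots,R_n)$. The state set $S$ and the action sets $A_i$ are finite or countable, and $S$ comes with a possibly empty set $Z$ of terminal states. In a state $s\notin Z$ the players choose a joint action $\mathbf a=(a_1,\dots,a_n)$. The game moves to $s'$ with probability $T(s,\mathbf a,s')$, and player $i$ receives $R_i(s,\mathbf a,s')$, where $R_i$ is bounded. Play stops at the first time $\tau\le\infty$ at which the state lies in $Z$.

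A policy $\pi_i$ assigns a probability distribution on $A_i$ to each nonterminal state. The value of a joint policy $\pi=(\pi_1,\dots,\pi_n)$ to player $i$ is

$$
V_i(s,\pi)=E\Big[\sum_{0\le t<\tau}\gamma^t R_i(s_t,\mathbf a_t,s_{t+1})\;\Big|\;s_0=s,\ \pi\Big].\tag{1}
$$

The game is discounted if $0\le\gamma<1$. We also allow $\gamma=1$. In that case, so that (1) is defined, we require $Z\neq\emptyset$ and $E[\tau]<\infty$ for every initial state and joint policy.

### 2.2 Nash Equilibria

A joint policy $\pi^*$ is a Nash equilibrium if, for every state $s$, player $i$ and policy $\pi_i$,

$$
V_i(s,\pi^*)\ \ge\ V_i(s,\pi_1^*,\dots,\pi_i,\dots,\pi_n^*).\tag{2}
$$

## 3. Potential-Based Shaping and Nash Equilibria

Give each player a bounded shaping reward $F_i:S\times S\to\mathbb R$. The shaped game $M'$ is $M$ with each $R_i$ replaced by $R_i+F_i$, and we write $V_i'$ for its values. We call $F_i$ *potential-based* if there is a function $\Phi_i:S\to\mathbb R$, vanishing on $Z$, such that

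$$
F_i(s,s')=\gamma\Phi_i(s')-\Phi_i(s)\qquad\text{for all }s\notin Z,\ s'\in S.\tag{3}
$$

Values $F_i(s,s')$ with $s\in Z$ are never paid and play no role. Fixing $s'$ in (3) shows that $\Phi_i$ is bounded.

**Theorem 1** (Lu et al., 2011). *Fix $S$, $Z$, $A_1,\dots,A_n$, $\gamma$ and $F_1,\dots,F_n$.*

- *(Sufficiency) If every $F_i$ is potential-based, then $M$ and $M'$ have the same Nash equilibria, for all $T$ and $R_1,\dots,R_n$.*
- *(Necessity) If $F_i$ is not potential-based for some player $i$ with at least two actions, then there are $T$ and $R_1,\dots,R_n$ such that $M'$ has exactly one Nash equilibrium, and it is not a Nash equilibrium of $M$.*

The construction of Lu et al. also uses two actions. They are needed, because the rewards of a player with no choice cannot affect the equilibria. Uniqueness is a small addition to the original statement.

*Proof.* (*Proof of Sufficiency*)

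By (3), the discounted shaping rewards of the first $N$ moves of a play sum to $\gamma^N\Phi_i(s_N)-\Phi_i(s_0)$. If the play stops, the first term is zero at $N=\tau$. If it does not stop and $\gamma<1$, that term tends to zero. These cases have total probability one, so for every joint policy $\pi$,

$$
V_i'(s,\pi)=V_i(s,\pi)-\Phi_i(s).\tag{4}
$$

Shaping thus subtracts the same number from both sides of (2).

(*Proof of Necessity*)

Let $\gamma<1$. For $x\in S$, let $W_x(s)$ be the discounted total of $F_i$ collected from $s$ when every move leads to $x$. Then $W_x$ vanishes on $Z$, and

$$
W_x(s)=F_i(s,x)+\gamma W_x(x)\qquad\text{for all }s\notin Z.\tag{5}
$$

If all the $W_x$ were the same function $W$, then (5) would be (3) with $\Phi_i=-W$. Hence there are states $x,y,s$ with

$$
W_x(s)>W_y(s).\tag{6}
$$

Pick an action $b_j$ for each player $j$. From every nonterminal state, let the game move to $x$ if player $i$ plays $b_i$, and to $y$ otherwise. For $\varepsilon>0$ and each $j$, set

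$$
R_j=\begin{cases}-F_j&\text{if }a_j=b_j,\\ -F_j-\varepsilon&\text{if }a_j\ne b_j.\end{cases}\tag{7}
$$

In $M'$ the shaping cancels, and all that remains is a fine of $\varepsilon$ for each departure of player $j$ from $b_j$. Whatever the others do, always playing $b_j$ has value zero, and any other policy has negative value at a state where it may depart from $b_j$. So the unique equilibrium of $M'$ is for every player $j$ always to play $b_j$.

In $M$ this joint policy gives player $i$ the value $-W_x(s)$ at $s$. By always playing another action, player $i$ gets $-W_y(s)-\varepsilon L$, where $L=E\big[\sum_{t<\tau}\gamma^t\big]$ is finite and independent of $\varepsilon$. By (6), this deviation is profitable for small $\varepsilon$. This proves the theorem for discounted games.

For $\gamma=1$, fix $z\in Z$ and replace every move to a state $x$ by a fair coin toss between $x$ and $z$, with $W_x$ now an expected total. Then $E[\tau]\le2$ under every policy, and (5) becomes

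$$
W_x(s)=\tfrac12\big[F_i(s,x)+W_x(x)\big]+\tfrac12F_i(s,z).\tag{8}
$$

If all the $W_x$ equalled $W$, taking $x=z$ would give $F_i(s,z)=W(s)$, and (8) would reduce to (5), making $F_i$ potential-based. So (6) holds again, and the rest of the argument is unchanged. $\square$

We now compare this with the three-state argument. That argument proposes the potential $\Phi_i(s)=-F_i(s,s_3)$ and measures its error

$$
\Delta=F_i(s_1,s_2)+\gamma F_i(s_2,s_3)-F_i(s_1,s_3).
$$

It then builds a game on three distinct states with a reward of $\Delta/2$, computes four action values, and separates cases by the sign of $\Delta$. None of these steps occurs above.

The three-state argument also needs further cases to be complete. Let $S$ have at least three states, let $F_i(u,u)=1$ for one nonterminal state $u$, and let $F_i$ vanish elsewhere. Then $\Delta=0$ for every triple of distinct states. Yet for $\gamma<1$ and $y\neq u$ we have $W_u(u)=1/(1-\gamma)$ and $W_y(u)=0$. A potential would make both equal to $-\Phi_i(u)$, so $F_i$ is not potential-based. Our proof covers this example without special treatment, since $s$ may coincide with $x$ or $y$ in (6).

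The same example explains the coin toss. When $\gamma=1$, a deterministic game that stops under every joint policy has no move from $u$ to $u$, so this $F_i$ is never paid. Random transitions are therefore unavoidable in the undiscounted case.

## 4. Conclusion

Both halves of the policy invariance theorem come down to whether a player can influence its total shaping reward. With a potential, the total is fixed by the initial state, and the equilibria are unchanged. Without one, two constant policies already collect different totals in a suitable game. Cancelling the shaping and adding a small fine turns that difference into a change of equilibrium.
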